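# Minimax denoising of geometrically regular images with signed wavelet $\ell^1$ norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Cuvelle-Magar and Mallat conjectured that cartoon images can be denoised at the minimax rate by minimising some $\ell^1$ norms of scattering coefficients while maximising others, without elongated filters or adaptive dictionaries. We construct an energy of this kind and prove that it achieves the conjectured error bound $C|\log\sigma|\,\sigma^{2\alpha/(\alpha+1)}$. The bound is uniform in the unknown Lipschitz exponent $1\le\alpha\le2$, and edges may have corners. Our energy differs from theirs and needs only the first scattering layer. It is a linear combination, with positive and negative weights, of $\ell^1$ norms of dyadic wavelet transforms, computed with a fixed finite set of smooth, compactly supported wavelets. The proof rests on an inverse theorem: across scales, a signed sum of these norms is equivalent to the local $\mathbf L^1$ distance between an image and straight step edges.

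## 1 Introduction

The $\ell^1$ norms of wavelet coefficients measure isotropic regularity, and minimising them is nearly optimal for removing noise over Besov balls. They appear to be blind to the regularity of edge curves. An edge of finite length contributes a term of order $2^j$ at the scale $2^j$, whether it is smooth or merely Lipschitz. Wavelet thresholding [7] accordingly has an error of order $\sigma$ on cartoon images, up to a logarithm, whereas the minimax error for $\mathbf C^\alpha$ edges is $\sigma^{2\alpha/(\alpha+1)}$ [13]. Wedgelets, curvelets and bandlets close this gap with vectors which follow the edges. Their number of orientations grows as the noise decreases.

Cuvelle-Magar and Mallat [5] proposed another route, motivated by convolutional networks. They regularise the estimator with a weighted sum of scattering $\ell^1$ norms in which some weights are negative. They proved that a subset of these norms decays at a rate governed by $\alpha$, observed minimax slopes numerically, and conjectured the bound

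$$\sup_f\ \mathbb E\|\hat f-f\|^2\le C\,|\log\sigma|\,\sigma^{2\alpha/(\alpha+1)},\qquad 1\le\alpha\le2, \tag{1}$$

with $C$ independent of $\alpha$ and $\sigma$. They identified the negative terms as the main obstacle, and asked what differences of $\ell^1$ norms say about edge profiles. Any proof requires a converse to their decay theorem. One must show that every image of small energy is geometrically regular, although the energy retains only a few spatial averages.

This paper proves such a converse, and the bound (1), for a new signed energy. Section 3.1 constructs pairs of wavelets $(a,b)$ whose responses to any straight edge have disjoint supports. For these pairs we study the quantity

$$\|h*a_j\|_1+\|h*b_j\|_1-\tfrac12\|h*(a+b)_j\|_1-\tfrac12\|h*(a-b)_j\|_1 .$$

It is non-negative, and the contributions of edge length cancel in it, for all orientations. Theorem 3.1 proves that finitely many pairs suffice to measure how far an image is from being locally a straight step edge. Theorem 3.2 derives (1) for the resulting variational estimator, with one scale parameter selected from the data.

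The principle proposed in [5] is therefore valid, and it holds with a single layer of filters. We make no claim about the particular energy of [5], which uses Morlet wavelets and four fitted constants. Section 2 gives the image model and reviews related results. All proofs are in the appendices.

## 2 Denoising geometrically regular images

### 2.1 Image model and minimax rate

Images are real functions on $\mathbb R^2$, periodic with cell $[0,1]^2$. We write $\|h\|$, $\|h\|_1$ and $|h|_{BV}$ for the $\mathbf L^2$ norm, the $\mathbf L^1$ norm and the total variation over a period. Following [5], $\mathbf L^1$ norms of wavelet transforms are also called $\ell^1$ norms. The open disc of centre $x$ and radius $t$ is $B(x,t)$. A filter $a$ is dilated into $a_j(u)=2^{-2j}a(2^{-j}u)$. We observe

$$g=f+\sigma\,dW,$$

where $dW$ is a standard Gaussian white noise on $[0,1]^2$ and $0<\sigma\le1/10$ is known.

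A function on a convex set is called *$(\alpha,L)$-regular* if it is $L$-Lipschitz and, when $\alpha>1$, its gradient is Hölder of exponent $\alpha-1$ with constant $L$.

**Definition 2.1.** *Let $1\le\alpha\le2$ and $L\ge1$. An image $f$ belongs to $\Lambda_\alpha(L)$ if $|f|\le L$ and there exist a closed periodic set $\Gamma$ of edges and a periodic set $\mathcal C$ of corners, with at most $L$ corners per period, such that:*

1. *the set $\Gamma_t=\{u:\operatorname{dist}(u,\Gamma)\le t\}$ has area at most $Lt$ per period, for all $t>0$;*
2. *$f$ is $(\alpha,L)$-regular on every disc which does not meet $\Gamma$;*
3. *if $t\le1/L$ and $\operatorname{dist}(x,\mathcal C)\ge Lt$, then in $B(x,t)$ the image coincides with one $L$-Lipschitz function on each side of the graph of an $(\alpha,L)$-regular function, in suitable orthonormal coordinates.*

This is a quantitative form of the model of [5]. An image which is uniformly $\mathbf C^\alpha$ between finitely many $\mathbf C^\alpha$ arcs, meeting at finitely many points with non-zero angles, belongs to $\Lambda_\alpha(L)$ for some $L$. Since we seek uniform bounds, $L$ also accounts for the length of the arcs, their separation and their angles.

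The minimax error for such images is of order $\sigma^{2\alpha/(\alpha+1)}$ [13]. The lower bound already holds for images without edges.

### 2.2 From geometric dictionaries to signed norms

**Geometric dictionaries.** Wedgelets [6] and platelets [18] fit straight edges over an adaptive dyadic partition. Curvelets [3] give nearly optimal approximations for $\alpha=2$. Exponents between 1 and 2 are reached by tuning their anisotropy to $\alpha$ [10]. Model selection among bandlet bases [8] has an error $O((\sigma^2|\log\sigma|)^{\alpha/(\alpha+1)})$ without knowledge of $\alpha$, and also covers $\alpha>2$ and blurred edges. The rate in (1) is thus known to be attainable. The question is whether the $\ell^1$ norms of a fixed finite filter bank carry enough information to attain it.

**Signed energies.** Sums of potentials of filter responses are classical image priors [17, 19], and Zhu and Mumford [19] found that some learned potentials have an inverted sign. The scattering transform [14] iterates wavelet transforms and moduli. Bruna and Mallat [2] used the equality case of Young's inequality to relate large scattering norms to sparse supports, and [5] applies this idea to edge profiles. We keep the idea of measuring the defect in an $\mathbf L^1$ inequality. We use the triangle inequality, and design the wavelets so that straight edges are exact equality cases.

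## 3 Denoising with signed wavelet norms

### 3.1 Pairs of wavelets with disjoint edge responses

**Radial filters with a prescribed projection.** For an even function $q\in\mathbf C_c^\infty(\mathbb R)$, let

$$\rho[q](u)=-\frac1{2\pi}\int_{\mathbb R}\frac{q'\big(\sqrt{|u|^2+z^2}\big)}{\sqrt{|u|^2+z^2}}\,dz .$$

This is the inverse Abel transform. Polar coordinates show that the integral of $\rho[q]$ along any line at distance $s$ from the origin is $q(s)$. Equivalently, $\widehat{\rho[q]}(\omega)=\hat q(|\omega|)$. The filter is smooth and radial, and it vanishes outside $B(0,t)$ if $q$ is supported in $[-t,t]$. For a unit vector $\mathbf n$ and a multi-index $\beta\ne0$, it follows that

$$\int_{u\cdot\mathbf n>s}\partial^\beta\rho[q](u)\,du=-\mathbf n^\beta\,q^{(|\beta|-1)}(s). \tag{2}$$

If $q$ is a polynomial of degree at most $|\beta|-2$ near $0$, then $\partial^\beta\rho[q]$ is orthogonal to every straight edge passing near its centre, in any direction. Such filters are null functions of the interior problem of tomography [16].

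**Wavelet pairs.** Fix a smooth even function $\chi$, equal to $1$ on $[-1/2,1/2]$ and supported in $[-1,1]$. Fix a smooth radial $\phi\ge0$ of integral $1$, supported in the unit disc, and write $\phi^t(u)=t^{-2}\phi(u/t)$.

We say that $(\beta,k)\in\mathbb N^2\times\mathbb N$ is *admissible* if $|\beta|\ge2$ and $\big|2k-|\beta|\big|\ge2$. Here $k=0$ is allowed. Let $b_{\beta,k}=\partial^\beta\rho[s^{2k}\chi(s)]$, and for $0<r\le1/2$ define

$$b_{\beta,k,r}(u)=\begin{cases}b_{\beta,k}(u)&\text{if }2k\le|\beta|-2,\\[2pt] b_{\beta,k}(u)-r^{2k-|\beta|-1}\,b_{\beta,k}(u/r)&\text{if }2k\ge|\beta|+2.\end{cases} \tag{3}$$

In the second case $b_{\beta,k,r}=\partial^\beta\rho\big[s^{2k}(\chi(s)-\chi(s/r))\big]$. Let $\mathcal P_N$ be the finite set of pairs

$$(a,b)=\big(\partial^{\beta'}\phi^{r/2},\ b_{\beta,k,r}\big),$$

where $|\beta'|=2$, $(\beta,k)$ is admissible with $|\beta|,k\le N$, and $r\in\{2^{-1},\dots,2^{-N}\}$. All these wavelets are supported in the closed unit disc and are orthogonal to affine functions. By (2), for any half-plane $H$,

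$$\mathbf 1_H*a(x)=0\ \text{ if }\operatorname{dist}(x,\partial H)\ge r/2,\qquad \mathbf 1_H*b(x)=0\ \text{ if }\operatorname{dist}(x,\partial H)\le r/2. \tag{4}$$

Let

$$\mathcal M=\{p+c\,\mathbf 1_H:\ p\text{ affine},\ c\in\mathbb R,\ H\text{ a half-plane}\}$$

be the set of *straight edges*. By (4), $(m*a_j)(m*b_j)=0$ everywhere, for all $m\in\mathcal M$ and all $j$.

### 3.2 Signed norms for geometric regularity

**Defect of the triangle inequality.** We define

$$D_j(h)=\sum_{(a,b)\in\mathcal P_N}\Big(\|h*a_j\|_1+\|h*b_j\|_1-\tfrac12\|h*(a+b)_j\|_1-\tfrac12\|h*(a-b)_j\|_1\Big). \tag{5}$$

Since $|x+y|+|x-y|=2\max(|x|,|y|)$ for real numbers,

$$D_j(h)=\sum_{(a,b)\in\mathcal P_N}\int_{[0,1]^2}\min\big(|h*a_j|,|h*b_j|\big)\ \ge0. \tag{6}$$

**Distance to straight edges.** The geometric regularity of $h$ at the scale $2^j$ is measured by

$$e(h,B)=\inf_{m\in\mathcal M}\int_B|h-m|,\qquad E_j(h)=2^{-2j}\int_{[0,1]^2}e\big(h,B(x,2^j)\big)\,dx .$$

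This is a translation invariant wedgelet approximation error, similar in spirit to the flatness numbers of Jones [12]. It is sensitive to the curvature of edges, to the sharpness of their profile, and to the regularity of $h$ between them.

**Theorem 3.1.** *There exist an integer $N$ and a constant $C$ such that every image $h$ of bounded variation satisfies, for all $j\in\mathbb Z$,*

$$C^{-1}D_j(h)\ \le\ E_j(h)\ \le\ C\sum_{i\in\mathbb Z}w(j-i)\,D_i(h),\qquad w(n)=\min(2^{n/2},2^{4n}). \tag{7}$$

*In particular, for $1\le\alpha\le2$, the quantities $\sup_j2^{-\alpha j}D_j(h)$ and $\sup_j2^{-\alpha j}E_j(h)$ are equivalent up to absolute constants. On $\Lambda_\alpha(L)$ they are bounded by a constant which depends only on $L$.*

The proof is in Appendices A and B, and we fix this $N$ from now on. On an image with edges, each norm in (5) is typically of order $2^j$, while their signed sum is $O(2^{\alpha j})$.

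The essential part of (7) is the upper bound, which assumes no geometric structure on $h$. It is also linear: a small oscillation of an edge costs an amount proportional to its height, whereas it increases the edge length only quadratically. This is what allows the energy to prevent edges from following the noise.

### 3.3 Minimax optimality

**The energy.** Let $T$ be the smallest power of two with $T\ge\sigma|\log\sigma|^{1/2}$. As in [5], the energy has a finest and a coarsest scale parameter. For an integer $J$ with $T\le2^J\le T^{2/3}$, we set

$$2^{j_m}=T^2\,2^{-J},\qquad\bar\alpha=j_m/J\in[1,2],\qquad\theta_j=2^{j(\bar\alpha-1)/2}.$$

Let $\psi=(\partial_1^2+\partial_2^2)\phi$. With sums over the integers $i$ such that $T^{14}\le2^i\le1$, define

$$\widetilde A_j(h)=\sum_i\min(1,4^{j-i})\,\|h*\psi_i\|_1,\qquad\widetilde D_j(h)=\sum_iw(j-i)\,D_i(h).$$

For a constant $\eta>0$, the energy is $U_J=\eta\,T\,(R+G)$, where

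$$R(h)=\sum_{j=J}^02^{-j}\widetilde A_j(h),\qquad G(h)=\sum_{j=j_m}^J2^{-j}\big(\theta_j\widetilde A_j(h)+\theta_j^{-1}\widetilde D_j(h)\big). \tag{8}$$

The term $R$ is the usual sparsity penalty at scales above $2^J$. The term $G$ imposes the geometry at finer scales.

By (5), $U_J$ is a signed linear combination of $O(|\log\sigma|)$ wavelet $\ell^1$ norms, which are first order scattering norms. The mother wavelets do not depend on $\sigma$, $\alpha$ or $f$. The energy is thus computed by one convolutional layer, an absolute value, a spatial average and a linear readout.

**The estimator.** Let $P_j$ be the orthogonal projection on images which are constant on the dyadic squares of width $2^j$. Let $\mathbf V$ be the space of images which are constant on dyadic pixels of width $T^4$. This grid is finer than $2^{j_m}$, so that pixel staircases have a negligible energy.

Let $g_+,g_-\in\mathbf V$ be the averages of $g$ over the left and right halves of each pixel. We choose a measurable minimiser

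$$\hat f_J\in\operatorname*{argmin}_{h\in\mathbf V}\ \tfrac12\|h-P_{j_m}g_+\|^2+U_J(h). \tag{9}$$

It exists because $U_J$ is continuous and non-negative. The scale is selected by cross-validation, in the spirit of [15]:

$$\hat f=\hat f_{\hat J},\qquad\hat J\in\operatorname*{argmin}_J\|\hat f_J-g_-\|. \tag{10}$$

The estimator depends on neither $\alpha$ nor $L$.

**Theorem 3.2.** *There exists an absolute constant $\eta_0$ with the following property. For $\eta\ge\eta_0$ and $L\ge1$, there exist $C$ and $C'$ such that for all $1\le\alpha\le2$ and $0<\sigma\le1/10$,*

$$\sup_{f\in\Lambda_\alpha(L)}\mathbb E\|\hat f-f\|^2\ \le\ C\min\Big(\frac1{\alpha-1},|\log\sigma|^{1/2}\Big)\big(\sigma^2|\log\sigma|\big)^{\frac\alpha{\alpha+1}}\ \le\ C'\,|\log\sigma|\,\sigma^{\frac{2\alpha}{\alpha+1}}. \tag{11}$$

The proof is in Appendix C. The last bound is (1). For a fixed $\alpha>1$, the first bound is smaller and matches the rate of bandlet model selection [8].

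**Limitations.** The wavelets form an explicit list, but the number $N$ comes from a compactness argument and we do not estimate it. Like the conjecture of [5], Theorem 3.2 concerns a global minimiser of a non-convex problem. It does not provide an efficient algorithm.

## A Rigidity of the wavelet pairs

This appendix studies the equality cases of all the pairs in $\mathcal P=\bigcup_N\mathcal P_N$. Let $B=B(0,1/4)$, and let $\mu,\mu'$ be finite signed measures on $B(0,2)$. Their convolutions with the wavelets are continuous in $B$. We write $\Sigma(\mu)=B\cap\operatorname{supp}\nabla^2\mu$ for the set of points near which $\mu$ is not affine, and

$$X_x=(u-x)\cdot\nabla,\qquad\mathcal L_x=X_x(X_x+1)(X_x+2).$$

**Lemma A.1.** *Suppose that $(\mu'*a)(\mu*b)=0$ in $B$ for all $(a,b)\in\mathcal P$. Then for every $x\in\Sigma(\mu')$, the distribution $\mathcal L_x\mu$ is an affine function in $B$.*

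*Proof.* We first show that $\mu*b_{\beta,k}(x)=0$ for all admissible $(\beta,k)$. By (3), $b_{\beta,k,r}\to b_{\beta,k}$ uniformly as $r\to0$. If $\mu*b_{\beta,k}(x)\ne0$, then $\mu*b_{\beta,k,r}$ has no zero in a fixed neighbourhood of $x$ for all small $r$. In this neighbourhood, $\nabla^2\mu'*\phi^{r/2}=0$ for all small dyadic $r$. Letting $r\to0$ contradicts $x\in\Sigma(\mu')$.

Move the origin to $x$ and fix $|\beta|\ge2$. The wavelets are even or odd, so

$$\langle\mu,\partial^\beta\rho[q]\rangle=0 \tag{12}$$

for $q=s^{2k}\chi$, whenever $2k$ is not in $I=\{|\beta|-1,|\beta|,|\beta|+1\}$.

We extend (12) to every even $q\in\mathbf C_c^\infty(-1/2,1/2)$ such that $q^{(l)}(0)=0$ for $l\in I$. Approximate $q$ in $\mathbf C^{|\beta|+3}[-1,1]$ by even polynomials $q_n$. Their coefficients with degree in $I$ tend to zero and can be removed. Then $\chi q_n$ satisfies (12) and converges to $q$. We may pass to the limit, because the Fourier formula for $\rho$ gives $\|\partial^\beta\rho[q]\|_\infty\le C_\beta\|q\|_{\mathbf C^{|\beta|+3}}$ for $q$ supported in $[-1,1]$.

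Write $X=X_0$. We have $X^*=-X-2$ and $X\partial^\beta=\partial^\beta(X-|\beta|)$. Differentiating $\rho[q](tu)=t^{-1}\rho[q(t\,\cdot)](u)$ at $t=1$ gives $X\rho[q]=\rho[sq'-q]$. Hence

$$(X+l)^*\,\partial^\beta\rho[q]=-\partial^\beta\rho\big[sq'-(|\beta|-1+l)\,q\big].$$

For $l=0,1,2$, the operations on $q$ cancel the three Taylor coefficients with degree in $I$. Therefore $\langle\mathcal L_0\mu,\partial^\beta\rho[q]\rangle=0$ for all even $q\in\mathbf C_c^\infty(-1/2,1/2)$ and all $|\beta|\ge2$.

Every radial test function in $B(0,1/2)$ is of the form $\rho[q]$, where $q$ is its projection. Each second derivative of $\mathcal L_0\mu$ thus annihilates all derivatives of radial test functions in this disc. These derivatives span a dense set of test functions. Indeed, let $z=u_1+iu_2$ and $F\in\mathbf C_c^\infty([0,1/4))$. Then $z^lF(|z|^2)=\partial_{\bar z}^l\big[F_l(|z|^2)\big]$, where $F_l$ is the $l$-th primitive of $F$ vanishing near $+\infty$. These functions and their conjugates span all products of a polynomial with such an $F(|z|^2)$, and polynomial approximation gives the density.

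It follows that $\nabla^2\mathcal L_x\mu=0$ in $B(x,1/2)$, which contains $B$. $\square$

We denote by $\mathcal H_\Delta$ the length measure on a line $\Delta$.

**Lemma A.2.**

*(i) If $(\mu*a)(\mu*b)=0$ in $B$ for all $(a,b)\in\mathcal P$, then $\mu=m+\nu$ in $B$, where $m\in\mathcal M$ and the measure $\nu$ is carried by a line.*

*(ii) Let $H$ be a half-plane whose boundary $\Delta$ meets $B$. Suppose that*

$$(\mathbf 1_H*a)(\mu*b)=(\mathbf 1_H*b)(\mu*a)=0\quad\text{in }B$$

*for all $(a,b)\in\mathcal P$. Then $\mu=p+c\,\mathbf 1_H+\lambda\mathcal H_\Delta$ in $B$, with $p$ and $\lambda$ affine and $c\in\mathbb R$.*

*Proof.* (i) Suppose that $\Sigma(\mu)$ contains three non-collinear points $x_1,x_2,x_3$. By Lemma A.1, $\sum_l\mathcal L_{x_l}^2\mu$ is affine in $B$. Up to its sign, the principal symbol of this operator is $\sum_l((u-x_l)\cdot\omega)^6$, which is non-zero for $\omega\ne0$. A distribution solving an elliptic equation with smooth coefficients and a smooth right-hand side is smooth [11, Section 8.3]. Hence $\mu$ is smooth in $B$.

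Since $\mathcal L_{x_1}\mu$ is affine, each second derivative $\varphi$ of $\mu$ satisfies

$$(X_{x_1}+2)(X_{x_1}+3)(X_{x_1}+4)\varphi=0.$$

For $l>0$, the operator $X_{x_1}+l$ is injective on smooth functions in $B$. Indeed, if $(X_{x_1}+l)\varphi=0$, then $t^l\varphi(x_1+t(u-x_1))$ is constant for $t\in[0,1]$, and thus zero. We get $\nabla^2\mu=0$ in $B$, a contradiction.

The set $\Sigma(\mu)$ is therefore contained in a line $\Delta$. If it is empty, $\mu$ is affine. Otherwise $\mu$ equals affine functions $p_+$ and $p_-$ on the two sides of $\Delta$. For $x\in\Sigma(\mu)$, the functions $\mathcal L_xp_\pm=6\,\nabla p_\pm\cdot(u-x)$ are restrictions of a single affine function. Hence $\nabla p_+=\nabla p_-$, which proves (i).

(ii) Let $x\in B$ be at distance $d>0$ from $\Delta$, and note that $d<1/2$. Take $k=2$ and $|\beta|=2$ with $\mathbf n^\beta\ne0$, where $\mathbf n$ is normal to $\Delta$. For $r<d$, formula (2) gives

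$$|\mathbf 1_H*b_{\beta,2,r}(x)|=4|\mathbf n^\beta|\,d^3\ne0.$$

Thus $\nabla^2\mu*\phi^{r/2}=0$ in a fixed neighbourhood of $x$ for all small dyadic $r$, and $\Sigma(\mu)\subset\Delta$.

Lemma A.1 with $\mu'=\mathbf 1_H$ shows that $\mathcal L_x\mu$ is affine for every $x\in\Delta\cap B$. As in (i), $\mu=p+c\,\mathbf 1_H+\nu$ with $\nu$ carried by $\Delta$. Since $X_x\mathbf 1_H=0$, the distribution $\mathcal L_x\nu$ is affine and carried by $\Delta$, so it vanishes.

Choose coordinates with $\Delta=\{u_1=0\}$ and $x=(0,y)$, and identify $\nu$ with a measure $\lambda$ in the variable $u_2$. The operator $X_x$ acts on $\lambda$ as $(u_2-y)\partial_2-1$. The equation $\mathcal L_x\nu=0$ becomes

$$(u_2-y)^3\lambda'''+3(u_2-y)^2\lambda''=0.$$

It holds for all $y$ in an interval. The coefficients of $y^3$ and $y^2$ give $\lambda''=0$. $\square$

## B Proof of Theorem 3.1

We prove a local inequality between scales by contradiction, with the blow-up scheme of De Giorgi's regularity theory [9]. The distance to $\mathcal M$ is normalised to $1$. If the contrast of the nearest edge stays bounded, Lemma A.2(i) identifies the limit. If it diverges, Lemma A.2(ii) shows that the limit is an infinitesimal change of this edge within $\mathcal M$. Both limits are weak, and we first show how to recover $\mathbf L^1$ estimates from them.

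### B.1 Limits of straight edges

Weak convergence in an open disc is tested against continuous functions with compact support. Part (ii) below is a variant of the inverse stability of half-planes proved by Cohen, Dolbeault, Mula and Somacal [4].

**Lemma B.1.** *Let $B$ be an open disc.*

*(i) A sequence in $\mathcal M$ which is bounded in $\mathbf L^1(B)$ has a subsequence converging in $\mathbf L^1_{\rm loc}(B)$ to an element of $\mathcal M$. In particular, the infimum defining $e(h,B)$ is attained.*

*(ii) Let $m_n,m_n'\in\mathcal M$ be such that $m_n-m_n'$ is bounded in $\mathbf L^1(B)$. Along a subsequence, $m_n-m_n'$ converges weakly to a measure $\xi$, and*

$$\limsup\|m_n-m_n'\|_{\mathbf L^1(K)}\le|\xi|(B)\quad\text{for every compact }K\subset B.$$

*Proof.* Write $m_n-m_n'=p_n+c_n\mathbf 1_{H_n}-c_n'\mathbf 1_{H_n'}$. A step which is constant on $B$ can be absorbed in $p_n$. We may thus assume that all boundaries meet $\overline B$, and that $H_n\to H$ and $H_n'\to H'$.

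Suppose first that $\partial H$ and $\partial H'$ are not one and the same line meeting $B$. Take a smaller concentric disc $B'$ which meets each limit line that meets $B$. A step whose limit line misses $B$ is eventually constant on $B'$. The remaining indicators, together with $1,u_1,u_2$, converge to linearly independent functions on $B'$. Their coefficients are therefore bounded, and a subsequence converges in $\mathbf L^1_{\rm loc}(B)$. This proves (ii) in this case. The same argument with a single step proves (i), and Fatou's lemma shows that the infimum is attained.

Suppose now that $\partial H=\partial H'=\Delta$ meets $B$. Choose coordinates with $\Delta=\{u_1=0\}$. After taking complements if necessary, $H_n=\{u_1>\gamma_n(u_2)\}$ and $H_n'=\{u_1>\gamma_n'(u_2)\}$, where the affine functions $\gamma_n,\gamma_n'$ tend to $0$. Split $m_n-m_n'=v_n+z_n$, with

$$v_n=p_n+(c_n-c_n')\mathbf 1_{H_n},\qquad z_n=c_n'(\mathbf 1_{H_n}-\mathbf 1_{H_n'}).$$

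The function $z_n$ eventually vanishes on two fixed discs of $B$, one on each side of $\Delta$. Hence $p_n$ and $c_n-c_n'$ are bounded, and $v_n\to v$ in $\mathbf L^1(B)$ along a subsequence.

It follows that $z_n$ is bounded in $\mathbf L^1(B)$. On each horizontal line it has a constant sign and the integral $\lambda_n(u_2)=c_n'(\gamma_n'-\gamma_n)(u_2)$. The affine functions $\lambda_n$ are thus bounded in $\mathbf L^1$ of an interval, and converge to some $\lambda$ along a subsequence. Then $z_n$ and $|z_n|$ converge weakly to $\lambda\mathcal H_\Delta$ and $|\lambda|\mathcal H_\Delta$. The limit $\xi=v+\lambda\mathcal H_\Delta$ satisfies $|\xi|=|v|+|\lambda|\mathcal H_\Delta$, which proves (ii). $\square$

### B.2 A local inequality between scales

For an integer $K\ge3$, choose points $x_l\in B(0,1/8)$ such that the discs $B(x_l,2^{-K-1})$ cover $B(0,1/8)$. Their number can be bounded by an absolute constant times $4^K$. Let $B_l=B(x_l,2^{-K})\subset B(0,1/4)$.

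**Lemma B.2.** *For all $K\ge3$ and $\epsilon>0$, there exists $N$ such that every $h\in\mathbf L^1(B(0,32))$ satisfies*

$$\begin{aligned}e\big(h,B(0,\tfrac18)\big)\le{}&2\sum_le(h,B_l)+\epsilon\,e\big(h,B(0,32)\big)\\&+N\sum_{j\in\{0,4\}}\ \sum_{(a,b)\in\mathcal P_N}\int_{B(0,4)}\min(|h*a_j|,|h*b_j|).\end{aligned} \tag{13}$$

*Proof.* Suppose that $h_n$ violates (13) for $N=n$. The left-hand side is then positive and at most $e(h_n,B(0,32))$, which we normalise to $1$. For each $(a,b)\in\mathcal P$ and $j\in\{0,4\}$, we obtain

$$\int_{B(0,4)}\min(|h_n*a_j|,|h_n*b_j|)\longrightarrow0. \tag{14}$$

No term of (13) changes when an affine function is subtracted from $h_n$. We may thus assume that $\|h_n-m_n\|_{\mathbf L^1(B(0,32))}\le2$, where $m_n=c_n\mathbf 1_{H_n}$ and $\partial H_n$ meets $B(0,32)$. We extract subsequences freely, so that $H_n\to H$ and either $c_n$ is bounded or $|c_n|\to\infty$. Let $\Delta=\partial H$.

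We first construct $\tilde m_n\in\mathcal M$ such that $h_n-\tilde m_n$ is bounded in $\mathbf L^1(B(0,1/4))$ and converges weakly there to a measure $\nu$ carried by a line.

*Case 1: $c_n$ is bounded, or $\Delta$ misses $\overline{B(0,2)}$.* In the second situation, $m_n$ is eventually constant on $B(0,2)$, and we subtract this constant. In both situations, $h_n$ is then bounded in $\mathbf L^1(B(0,2))$ and converges weakly to a measure $\mu$.

The convolutions with $a$ and $b$ converge pointwise in $B(0,1/4)$. By (14), Fatou's lemma and continuity, $(\mu*a)(\mu*b)=0$ there. Lemma A.2(i) gives $\mu=m+\nu$, and we set $\tilde m_n=m$.

*Case 2: $|c_n|\to\infty$ and $\Delta$ meets $\overline{B(0,2)}$.* Let $\mu$ be the weak limit of $h_n-m_n$ in $B(0,32)$, and let $x\in B(0,4)$.

If $\mathbf 1_H*a_4(x)\ne0$, then $|h_n*a_4(x)|\to\infty$. Moreover $\operatorname{dist}(x,\Delta)<8r$ by (4), so $m_n*b_4(x)=0$ for large $n$. The integrand of (14) thus tends to $|\mu*b_4(x)|$.

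If $\mathbf 1_H*b_4(x)\ne0$, then $\operatorname{dist}(x,\Delta)>8r$, and in the same way the integrand tends to $|\mu*a_4(x)|$.

By Fatou's lemma and continuity, the hypothesis of Lemma A.2(ii), dilated by $16$, is satisfied. Hence $\mu=p+c\,\mathbf 1_H+\lambda\mathcal H_\Delta$ in $B(0,4)$, with $p$ and $\lambda$ affine. In coordinates where $H=\{u_1>0\}$ and $H_n=\{u_1>\gamma_n(u_2)\}$, set

$$\tilde H_n=\{u_1>\gamma_n(u_2)-\lambda(u_2)/c_n\},\qquad\tilde m_n=p+(c_n+c)\mathbf 1_{\tilde H_n}.$$

Then $\tilde m_n-m_n=p+c\,\mathbf 1_{\tilde H_n}+c_n(\mathbf 1_{\tilde H_n}-\mathbf 1_{H_n})$ is bounded in $\mathbf L^1(B(0,4))$ and converges weakly to $\mu$. The construction is complete, with $\nu=0$.

*Conclusion.* Let $m_{l,n}$ attain $e(h_n,B_l)$, and assume that $e(h_n,B_l)\to e_l$. The sequence $m_{l,n}-\tilde m_n$ is bounded in $\mathbf L^1(B_l)$. Let $\xi_l$ be its limit, given by Lemma B.1(ii). Since $m_{l,n}-h_n$ converges weakly to $\xi_l-\nu$, we have $|\xi_l-\nu|(B_l)\le e_l$.

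In Case 1, $\xi_l$ is a function by Lemma B.1(i), while $\nu$ is singular. In Case 2, $\nu=0$. In both cases $|\xi_l|(B_l)\le e_l$. Lemma B.1(ii) now gives

$$\limsup\|h_n-\tilde m_n\|_{\mathbf L^1(B(x_l,2^{-K-1}))}\le2e_l .$$

Summing over $l$ yields $\limsup e(h_n,B(0,1/8))\le2\sum_le_l$. This contradicts $e(h_n,B(0,1/8))>2\sum_le(h_n,B_l)+\epsilon$. $\square$

### B.3 Main proof

**Lower bound.** Let $m$ attain $e(h,B(x,2^j))$. One of $m*a_j(x)$ and $m*b_j(x)$ is zero, so

$$\min(|h*a_j(x)|,|h*b_j(x)|)\le C\,2^{-2j}e(h,B(x,2^j)).$$

Integrating gives $D_j\le CE_j$.

**Upper bound.** Apply (13) to $u\mapsto h(x+2^{i+3}u)$ and integrate over $x\in[0,1]^2$. Since there are $O(4^K)$ discs $B_l$, we obtain

$$E_i\le C_0E_{i+3-K}+2^{16}\epsilon\,E_{i+8}+CN(D_{i+3}+D_{i+7}),$$

where $C_0$ is independent of $K$ and $\epsilon$.

Let $F_j=\sum_iw(j-i)E_i$. It is finite, because the Poincaré inequality gives $E_i\le C\min(2^i|h|_{BV},\|h\|_1)$. For $l\ge0$ we have $w(n-l)\le2^{-l/2}w(n)$ and $w(n+l)\le2^{4l}w(n)$. Therefore

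$$F_j\le\big(C_02^{(3-K)/2}+2^{48}\epsilon\big)F_j+CN\sum_iw(j-i)D_i .$$

Choose $K$ and $\epsilon$ so that the bracket is at most $1/2$, and then take $N$ from Lemma B.2. Since $E_j\le F_j$, this proves (7). The equivalence of the suprema follows, because $\sum_nw(n)2^{-\alpha n}$ is bounded for $1\le\alpha\le2$.

**Geometrically regular images.** Let $f\in\Lambda_\alpha(L)$. Conditions 1 and 2 give $\|f(\cdot+y)-f\|_1\le C|y|$, so $|f|_{BV}\le C$. For $t=2^j\le1/L$, we bound $e(f,B(x,t))$ in three regions.

- If $x\notin\Gamma_t$, Taylor's formula gives the bound $Ct^{2+\alpha}$.
- If $x\in\Gamma_t$ and $\operatorname{dist}(x,\mathcal C)\ge Lt$, we replace the two functions of condition 3 by constants and the graph by its Taylor line. This gives $C(t^3+t^{1+\alpha})$, on a set of area at most $Lt$.
- The remaining points have area at most $Ct^2$, and there the bound is $Ct^2$.

Hence $E_j(f)\le C2^{\alpha j}$. For $2^j>1/L$, the same bound follows from $E_j(f)\le\pi L$. $\square$

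## C Proof of Theorem 3.2

We expand an arbitrary image into differences of straight edges at consecutive scales. The $\mathbf L^2$ norm of such a difference is bounded by the geometric mean of two local errors: the distance to straight edges and the distance to affine functions. The energy controls both, and it therefore dominates the noise. We conclude with the basic inequality for $\ell^1$ penalised estimators, as in [1].

Fix $J$ and write $\tau=2^J$, $\delta=2^{j_m}$ and $P=P_{j_m}$. Then

$$\delta=\tau^{\bar\alpha}=T^2/\tau,\qquad T^{4/3}\le\delta\le T\le\tau\le T^{2/3}. \tag{15}$$

Define $o(h,B)$ and $O_j(h)$ in the same way as $e(h,B)$ and $E_j(h)$, with affine functions in place of $\mathcal M$. They are seminorms, and $E_j\le O_j$. Set

$$\mathcal R(h)=\sum_{j=J}^02^{-j}O_{j+1}(h),\qquad\mathcal G(h)=\sum_{j=j_m}^J2^{-j}\big(\theta_jO_{j+1}(h)+\theta_j^{-1}E_{j+1}(h)\big).$$

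Constants are absolute in Sections C.1 and C.2. In Section C.3 they may depend on $L$ and $\eta$.

### C.1 The energy controls local approximation errors

**Lemma C.1.** *For all $h\in\mathbf V$,*

$$\mathcal R(h)\le C\big(R(h)+T\|h\|\big),\qquad\mathcal G(h)\le C\big(G(h)+T\|h\|\big).$$

*Proof.* We have $\hat\phi(\omega)\ge\cos1$ for $|\omega|\le1$, so $\hat\psi$ does not vanish for $0<|\omega|\le1$. There is thus a Schwartz function $\tilde\psi$, with spectrum in $1/4\le|\omega|\le1$, such that $\sum_i\hat\psi(2^i\omega)\hat{\tilde\psi}(2^i\omega)=1$ for $\omega\ne0$.

Up to its mean, $h$ is the sum over $i\le0$ of $h^{(i)}=h*\psi_i*\tilde\psi_i$, with convergence in $\mathbf L^1$. The Poincaré inequality gives

$$O_{j+1}(h^{(i)})\le C\min\big(\|h^{(i)}\|_1,4^j\|\nabla^2h^{(i)}\|_1\big)\le C\min(1,4^{j-i})\|h*\psi_i\|_1.$$

It remains to bound the scales omitted in $\widetilde A_j$ and $\widetilde D_j$. On $\mathbf V$ we have $|h|_{BV}\le4T^{-4}\|h\|$, so $\|h*\psi_i\|_1$ and $D_i(h)$ are at most $C\min(1,2^iT^{-4})\|h\|$. With Theorem 3.1 we get, for $j\le0$,

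$$O_{j+1}(h)\le C\widetilde A_j(h)+CT^{10}\|h\|,\qquad E_{j+1}(h)\le C\widetilde D_j(h)+C(2^{4j}+T^3)\|h\|.$$

Since $\theta_j\le1$ and $2^{-j}\theta_j^{-1}\le2^{-3j/2}$, the remainders add up to at most $C(\tau^{5/2}+T^3\delta^{-3/2})\|h\|$. By (15), this is at most $CT\|h\|$. $\square$

### C.2 Correlations with the noise

Let $\mathcal Q_j$ be the set of dyadic squares of width $2^j$ in $[0,1]^2$. For $Q\in\mathcal Q_j$, let $B_Q$ be the concentric disc of radius $2^j$.

**Lemma C.2.** *Let $Z$ be a Gaussian white noise of variance $2\sigma^2$ in the range of $P$. With probability at least $1-\sigma^6$, the following holds for all images $h,h'\in\mathbf L^2$ and all $S\subset\mathcal Q_J$, with $v=h-h'$:*

$$|\langle Z,v\rangle|\le CT\Big(\mathcal G(h)+\mathcal G(h')+\mathcal R(v)+\sqrt{1+|S|}\,\|v\|+\tau^{-1}\sum_{Q\in\mathcal Q_J\setminus S}o(h',B_Q)\Big). \tag{16}$$

*Proof.* Call *atom* a function $P((m-m')\mathbf 1_Q)$, with $m,m'\in\mathcal M$, $Q\in\mathcal Q_j$ and $j_m\le j\le0$.

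*Noise on atoms.* Let $H=\{u\cdot\mathbf n>s\}$ with $\mathbf n_1\mathbf n_2\ne0$. Then $\mathbf 1_H=\partial_1\partial_2(q\mathbf 1_H)$ for the quadratic polynomial $q=(u\cdot\mathbf n-s)^2/(2\mathbf n_1\mathbf n_2)$. The integral of $\mathbf 1_H$ over a square is the alternating sum of $q\mathbf 1_H$ at its four vertices. Hence $P\mathbf 1_H$ lies in a space of dimension at most $6$, which depends only on the set of vertices of the grid of step $\delta$ contained in $H$.

Half-planes cut out $O(n^2)$ subsets of $n$ points, so there are $O(\delta^{-4})$ such spaces. Their union is closed, and thus also contains $P\mathbf 1_H$ when $\mathbf n_1\mathbf n_2=0$.

All atoms therefore lie in a union of $O(\delta^{-10})$ spaces of dimension at most $15$. Since $\mathbb P(\chi^2_{15}>x)\le2^{15/2}e^{-x/4}$, a union bound shows that with probability at least $1-\sigma^6$,

$$|\langle Z,d\rangle|\le CT\|d\|\quad\text{for every atom }d.$$

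As $\langle Z,v\rangle=\langle Z,Pv\rangle$, it remains to write $Pv$ as a sum of atoms whose norms add up to at most a constant times the bracket in (16).

*Two elementary bounds.* For $x\in Q\in\mathcal Q_j$ we have $B_Q\subset B(x,2^{j+1})$. Hence

$$\sum_{Q\in\mathcal Q_j}e(h,B_Q)\le4E_{j+1}(h),\qquad\sum_{Q\in\mathcal Q_j}o(h,B_Q)\le4O_{j+1}(h). \tag{17}$$

Let $m\in\mathcal M$. Each side of its edge which meets $Q$ contains a disc inside $B_Q$ of radius comparable to $2^j$, on which $m$ is affine. It follows that

$$\|m\|_{\mathbf L^\infty(Q)}\le C\,2^{-2j}\|m\|_{\mathbf L^1(B_Q)}. \tag{18}$$

*Fine scales.* Let $m_Q=m_Q(h)$ attain $e(h,B_Q)$, and let $h_J=\sum_{Q\in\mathcal Q_J}m_Q\mathbf 1_Q$. Let $Q'$ be a child of $Q\in\mathcal Q_j$. Since $B_{Q'}\subset B_Q$,

$$\|m_{Q'}-m_Q\|_{\mathbf L^1(Q')}\le2e(h,B_Q).$$

Let $p$ attain $o(h,B_Q)$. Applying (18) to $m_{Q'}-p$ and $m_Q-p$ gives

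$$\|m_{Q'}-m_Q\|_{\mathbf L^\infty(Q')}\le C2^{-2j}o(h,B_Q).$$

The atom $P((m_{Q'}-m_Q)\mathbf 1_{Q'})$ thus has norm at most

$$C\,2^{-j}\sqrt{e(h,B_Q)\,o(h,B_Q)}. \tag{19}$$

For $Q\in\mathcal Q_{j_m}$, the function $P((h-m_Q)\mathbf 1_Q)$ is constant on $Q$. It is an atom of norm at most $\delta^{-1}e(h,B_Q)$, so it also satisfies (19).

These atoms telescope to $P(h-h_J)$, and each is supported in one square of $\mathcal Q_J$. By (17) and the Cauchy–Schwarz inequality, their norms add up to at most

$$C\sum_{j=j_m}^J2^{-j}\sqrt{E_{j+1}(h)\,O_{j+1}(h)}\le C\,\mathcal G(h). \tag{20}$$

The same decomposition applies to $h'$.

*Coarse scales.* Let $\Pi_Q$ be the orthogonal projection of $\mathbf L^2(Q)$ on affine functions, and let $\Pi v=\sum_{Q\in\mathcal Q_J}(\Pi_Qv)\mathbf 1_Q$. For $Q\in\mathcal Q_j$, we have $\|\Pi_Qv\|_{\mathbf L^2(Q)}\le C2^{-j}\|v\|_{\mathbf L^1(Q)}$. For a child $Q'$ of $Q$, this implies

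$$\|\Pi_{Q'}v-\Pi_Qv\|_{\mathbf L^2(Q')}\le C2^{-j}o(v,B_Q).$$

Telescoping from the unit square writes $P\Pi v$ as a sum of atoms whose norms add up to at most $\|v\|+C\mathcal R(v)$.

*The scale $2^J$.* What remains of $Pv$ is

$$z=P(h_J-h_J'-\Pi v)=P(v-\Pi v)-P(h-h_J)+P(h'-h_J').$$

By the first expression, $z\mathbf 1_Q$ is an atom for each $Q\in\mathcal Q_J$. By the second expression and (20),

$$\sum_{Q\in S}\|z\mathbf 1_Q\|\le\sqrt{|S|}\,\|v\|+C\mathcal G(h)+C\mathcal G(h').$$

For $Q\notin S$, compare $m_Q(h)$ and $\Pi_Qh$ with the affine function attaining $o(h,B_Q)$. With (18), this gives $\|m_Q(h)-\Pi_Qh\|_{\mathbf L^2(Q)}\le C\tau^{-1}o(h,B_Q)$, and likewise for $h'$. Hence

$$\|z\mathbf 1_Q\|\le C\tau^{-1}\big(o(v,B_Q)+2\,o(h',B_Q)\big).$$

Summing over $Q\notin S$ with (17) proves (16). $\square$

### C.3 Main proof

Let $f\in\Lambda_\alpha(L)$. We have $g_\pm=f_\pm+Z_\pm$, where $Z_+$ and $Z_-$ are independent white noises of variance $2\sigma^2$ in $\mathbf V$. We use the standard bounds

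$$\|h-P_jh\|_1\le C2^j|h|_{BV},\qquad|P_jh|_{BV}\le C|h|_{BV}. \tag{21}$$

Since $f$ is bounded, they give $\|f-P_jf\|^2\le C2^j$. Moreover $\|f_\pm-P_{\mathbf V}f\|\le\|f-P_{\mathbf V}f\|$. Therefore

$$\|f_\pm-f\|^2\le CT^4,\qquad\|Pf_+-f\|^2\le C\delta. \tag{22}$$

We first analyse $\hat f_J$ for $J=\lfloor2\log_2T/(\alpha+1)\rfloor$. This value satisfies $T\le2^J\le T^{2/3}$ and

$$0\le\alpha-\bar\alpha\le3/|J|,\qquad\delta\le2\,T^{2\alpha/(\alpha+1)}. \tag{23}$$

In particular, $f\in\Lambda_{\bar\alpha}(2L)$.

**A comparison image.** To avoid losing a logarithm when $\alpha$ is close to $1$, we smooth $f$ away from its edges. Let $t=\sqrt\tau$. By (15),

$$T/t=\sqrt\delta,\qquad T\,t^{\bar\alpha-1}=\delta. \tag{24}$$

Take a smooth periodic $\zeta$, equal to $0$ on $\Gamma_{2t}$ and to $1$ outside $\Gamma_{4t}$, with $|\nabla^l\zeta|\le Ct^{-l}$ for $l\le2$. Set

$$f^*=f+\zeta\,(f*\phi^t-f),\qquad f_0=P_{\mathbf V}f^*.$$

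Within distance $t/2$ of the support of $\zeta$, the function $f*\phi^t-f$ is bounded by $Ct^{\bar\alpha}$. Its gradient is bounded by $Ct^{\bar\alpha-1}$ and, if $\bar\alpha>1$, has a bounded Hölder constant on discs.

By the product rule, $f^*-f$ is $(\bar\alpha,C)$-regular on $\mathbb R^2$. Hence $f^*\in\Lambda_{\bar\alpha}(C)$, with the same edges as $f$. With (21) we get

$$\|f_0-f^*\|_1\le CT^4,\qquad|f_0|_{BV}\le C,\qquad\|f_0-f\|^2\le C\delta. \tag{25}$$

**Its geometric energy.** By (25), $\|f_0*\psi_i\|_1\le C2^i$, so $\widetilde A_j(f_0)\le C2^j$. By (6), (25) and Theorem 3.1,

$$D_i(f_0)\le D_i(f^*)+C\min(T^4,2^i)\le C2^{\bar\alpha i}+C\min(T^4,2^i).$$

For $j_m\le j\le0$ we have $T^2\le2^{3j/2}$. Using $w(n)\le2^{n/2}$ on the last term, we obtain

$$\widetilde D_j(f_0)\le C2^{\bar\alpha j}+C2^{j/2}T^2\le C2^{\bar\alpha j}.$$

Inserting both bounds in (8) gives

$$T\,G(f_0)\le CT\sum_{j=j_m}^J\theta_j=C\kappa\,\delta,\qquad\kappa=\sum_{n=0}^{J-j_m}2^{-n(\bar\alpha-1)/2}\ge1. \tag{26}$$

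**The sparsity term.** Let $v\in\mathbf V$. The weight of $\|h*\psi_i\|_1$ in $R(h)$ is at most $C2^{-\max(i,J)}$. Since $|x|+|y|-|x+y|\le2\min(|x|,|y|)$,

$$R(v)+R(f_0)-R(f_0+v)\le C\sum_i2^{-\max(i,J)}I_i,\qquad I_i=\int\min(|v*\psi_i|,|f_0*\psi_i|).$$

This sum has $O(|\log\sigma|)$ terms. If $2^i\ge t$, we use $I_i\le C\|v\|$.

If $2^i<t$, then $|f^**\psi_i|$ is bounded by $C2^{\bar\alpha i}$ outside $\Gamma_{2^i}$. It is bounded by $C4^it^{\bar\alpha-2}$ outside $\Gamma_{5t}$, because $|\nabla^2f^*|\le Ct^{\bar\alpha-2}$ outside $\Gamma_{4t}$. On $\Gamma_{2^i}$ we apply the Cauchy–Schwarz inequality to $v*\psi_i$. Thus

$$I_i\le C\big(2^{i/2}\|v\|+t\,2^{\bar\alpha i}+4^it^{\bar\alpha-2}+T^4\big).$$

The weighted sum over all $i$ is at most

$$C\big(\|v\|/t+|\log\sigma|\,t^{\bar\alpha}+t^{\bar\alpha-1}+|\log\sigma|\,T^3\big).$$

Since $t|\log\sigma|\le C$ and $T\le t$, equation (24) gives

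$$T\big(R(v)+R(f_0)-R(f_0+v)\big)\le C\sqrt\delta\,\|v\|+C\delta. \tag{27}$$

**Edge squares.** Let $S$ be the set of $Q\in\mathcal Q_J$ such that $B_Q$ meets $\Gamma$. These squares lie in $\Gamma_{2\tau}$, so $|S|\le C/\tau$. On the other discs $f^*$ is regular. With (25) and $T\le\tau$, we get

$$T\sqrt{1+|S|}\le C\sqrt\delta,\qquad T\tau^{-1}\sum_{Q\notin S}o(f_0,B_Q)\le C(\tau^{\bar\alpha}+T^4)\le C\delta. \tag{28}$$

**Error of $\hat f_J$.** Let $v=\hat f_J-f_0$ and $Z=PZ_+$. Comparing $\hat f_J$ with $f_0$ in (9) gives

$$\tfrac12\|v\|^2\le\langle Pf_+-f_0,v\rangle+\langle Z,v\rangle+U_J(f_0)-U_J(\hat f_J).$$

On the event of Lemma C.2, apply (16) with $h=\hat f_J$ and $h'=f_0$, and then Lemma C.1. With (28) and $T^2\le\delta$, we find an absolute constant $\eta_0$ such that

$$\langle Z,v\rangle\le\eta_0T\big(G(\hat f_J)+G(f_0)+R(v)\big)+C\sqrt\delta\,\|v\|+C\delta .$$

Since $G$ and $R$ are non-negative, $\eta_0$ may be replaced by any $\eta\ge\eta_0$. The term $G(\hat f_J)$ then cancels. Using (22) and (25),

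$$\tfrac12\|v\|^2\le\eta T\big(2G(f_0)+R(v)+R(f_0)-R(f_0+v)\big)+C\sqrt\delta\,\|v\|+C\delta .$$

By (26) and (27), $\|v\|^2\le C\kappa\delta$ on this event.

Comparing with $h=0$ in (9) shows that $\|\hat f_J\|\le2\|Pg_+\|$ always. Moreover $(\mathbb E\|Z\|^4)^{1/2}\le C\sigma^2\delta^{-2}\le C\sigma^{-2/3}$. By the Cauchy–Schwarz inequality, the complementary event contributes at most $C\sigma^{3-2/3}\le C\delta$ to the mean-squared error. Hence

$$\mathbb E\|\hat f_J-f\|^2\le C\kappa\,\delta. \tag{29}$$

**Selection of the scale.** Condition on $g_+$. Let $M$ be the maximum of $|\langle Z_-,\hat f_{J'}-\hat f_J\rangle|/\|\hat f_{J'}-\hat f_J\|$ over all candidates $J'$, with $0/0=0$. There are $O(|\log\sigma|)$ candidates, and $Z_-$ is independent of $g_+$. Hence $\mathbb EM^2\le CT^2$. By (10),

$$\|\hat f-f_-\|^2\le\|\hat f_J-f_-\|^2+2M\big(\|\hat f-f_-\|+\|\hat f_J-f_-\|\big).$$

Thus $\|\hat f-f_-\|\le\|\hat f_J-f_-\|+2M$. With (22), (23) and (29),

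$$\mathbb E\|\hat f-f\|^2\le C\kappa\,\delta\le C\kappa\,\big(\sigma^2|\log\sigma|\big)^{\alpha/(\alpha+1)}.$$

**Uniformity in $\alpha$.** The geometric sum $\kappa$ has $1+(\bar\alpha-1)|J|$ terms, and $(\bar\alpha-1)\kappa\le C$. It follows that $\kappa^2\le\kappa+C|J|$, so $\kappa\le C|\log\sigma|^{1/2}$. By (23), we also have

$$(\alpha-1)\kappa\le(\bar\alpha-1)\kappa+3\kappa/|J|\le C.$$

This proves the first inequality of (11).

For the second, let $x=\alpha-1\in[0,1]$ and $l=|\log\sigma|>1$. We must check that $\min(1/x,l^{1/2})\le C\,l^{1/(2+x)}$. If $x\ge l^{-1/3}$, then $1/x\le l^{1/3}\le l^{1/(2+x)}$. Otherwise

$$l^{1/2-1/(2+x)}\le l^{x/4}\le\exp\big(\tfrac14\,l^{-1/3}\log l\big)\le C.\qquad\square$$

## References

[1] P. Bickel, Y. Ritov and A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 37, 2009.

[2] J. Bruna and S. Mallat. Multiscale sparse microcanonical models. arXiv:1801.02013.

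[3] E. Candès and D. Donoho. New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. *Communications on Pure and Applied Mathematics*, 57, 2004.

[4] A. Cohen, M. Dolbeault, O. Mula and A. Somacal. Nonlinear approximation spaces for inverse problems. arXiv:2209.09314.

[5] N. Cuvelle-Magar and S. Mallat. Beyond sparse denoising in frames: minimax estimation with a scattering transform. arXiv:2510.19612.

[6] D. Donoho. Wedgelets: nearly minimax estimation of edges. *Annals of Statistics*, 27, 1999.

[7] D. Donoho and I. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81, 1994.

[8] C. Dossal, E. Le Pennec and S. Mallat. Bandlet image estimation with model selection. arXiv:0809.3092.

[9] E. Giusti. *Minimal Surfaces and Functions of Bounded Variation*. Birkhäuser, 1984.

[10] P. Grohs, S. Keiper, G. Kutyniok and M. Schäfer. Cartoon approximation with $\alpha$-curvelets. *Journal of Fourier Analysis and Applications*, 22, 2016.

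[11] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[12] P. Jones. Rectifiable sets and the traveling salesman problem. *Inventiones Mathematicae*, 102, 1990.

[13] A. Korostelev and A. Tsybakov. *Minimax Theory of Image Reconstruction*. Springer, 1993.

[14] S. Mallat. Group invariant scattering. *Communications on Pure and Applied Mathematics*, 65, 2012.

[15] G. Nason. Wavelet shrinkage using cross-validation. *Journal of the Royal Statistical Society B*, 58, 1996.

[16] F. Natterer. *The Mathematics of Computerized Tomography*. Teubner and Wiley, 1986.

[17] S. Roth and M. Black. Fields of experts. *International Journal of Computer Vision*, 82, 2009.

[18] R. Willett and R. Nowak. Platelets: a multiscale approach for recovering edges and surfaces in photon-limited medical imaging. *IEEE Transactions on Medical Imaging*, 22, 2003.

[19] S. C. Zhu and D. Mumford. Prior learning and Gibbs reaction-diffusion. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 19, 1997.
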